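# The Minimax Speedup from Pooling the Logs of Uncoordinated No-Regret Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

When $M$ bandit learners follow a joint protocol, their error falls by a factor of $\sqrt M$. We determine how much of this speedup survives without a protocol. Each agent runs its own unknown algorithm, about which we know only that its worst-case average regret is at most $\varepsilon$. An observer reads the logs and chooses an action. With $K$ arms, its minimax loss is of order $\varepsilon\min\{1,\sqrt{\log K/M}\}$. In $d$-dimensional linear bandits, the worst case over action sets is $\varepsilon\min\{1,\sqrt{d/M}\}$. Neither result assumes coverage or known propensities. The true parameter must lie a margin inside the range covered by the regret guarantee, and for general action sets the speedup has a sharp threshold at one third of that range. We also give the exact rates for contextual linear bandits and for an observer who plays alongside the agents.

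## 1 Introduction

Bandit algorithms are often deployed many times on the same problem. Stores price the same product, or publishers test the same advertisements, each with its own software. A platform may later read all of their logs. It did not choose the algorithms and cannot inspect them, but it may know that each has low regret.

Existing theory does not say what these logs are worth. Cooperative bandit algorithms obtain a $\sqrt M$ speedup by prescribing how all $M$ agents explore. Offline policy learning accepts arbitrary logs, but its bounds depend on how well they cover the optimal action. A learner with average regret $\varepsilon$ may settle on an action that is $\varepsilon$-suboptimal, and all agents may settle on the same one. Results on free riding do use regret guarantees, but they fix the instance and let the horizon grow until all gaps are resolved. To our knowledge, the best worst-case bound available from a regret guarantee alone is $\varepsilon$, obtained by copying a random logged action. It does not improve with $M$.

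This leaves a basic question: *can an observer of many black-box learners resolve differences that each learner is entitled to ignore?* We show that it can, and determine the rates up to constant factors.

| Problem | Minimax loss of the observer |
|---|---|
| $K$ arms | $\varepsilon\min\{1,\sqrt{\log K/M}\}$ |
| Linear, worst action set in $\mathbb R^d$ | $\varepsilon\min\{1,\sqrt{d/M}\}$ |
| Linear, worst context distribution, $M\gtrsim d$ | $\varepsilon(\sqrt{d/M}+\gamma)$ |

Here the guarantee covers mean rewards in $[-1,1]$, and the true means lie in $[-\gamma,\gamma]$. Section 5.1 gives the precise conditions. We also consider an observer who plays for $T$ rounds alongside $M$ minimax-rate $K$-armed learners. Its optimal regret is of order $K+\sqrt{KT\log(2\min\{M,K\})/M}$.

The proofs have three main components.

- A coverage lemma shows that every low-regret learner gathers evidence against every parameter error that would cause a bad decision, including errors far below its own accuracy.
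- A block tournament combines this evidence without knowing the algorithms and without losing a logarithmic factor.
- A screening learner meets the regret guarantee while revealing as little as possible. It gives the matching lower bounds.

## 2 Related Works

**Forced exploration and free riding.** Deriving exploration from low regret by a change of measure goes back to Lai and Robbins (1985); Garivier et al. (2019) give finite-time forms. The closest work is Jung et al. (2020). They prove logarithmic lower bounds on pull counts, and obtain constant instance-dependent regret for a free rider under conditions on the observed agents' pull counts or regret tails. Shi et al. (2021) add up per-agent pull bounds over a population to reduce a principal's payments for best arm identification. We use both the change of measure and the summation over agents. Those guarantees depend on the gaps and need long horizons, whereas ours are uniform over instances. Banerjee et al. (2023) bound the smallest eigenvalue of a low-regret learner's expected design matrix on curved action sets. Our coverage lemma concerns the realized design and needs no curvature.

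**Cooperative bandits.** Hillel et al. (2013) and Wang et al. (2020) obtain speedups under communication constraints. Barnea et al. (2026) sustain collaboration among strategic agents. These works design the agents' protocol, which our observer cannot do.

**Offline policy learning.** Pessimistic methods have guarantees in terms of coverage of an optimal policy (Jin et al., 2021; Rashidinejad et al., 2021). Zhan et al. (2024) treat adaptive logs with known propensities that are bounded below. We derive the coverage we need from the regret bound.

**Techniques.** Our linear estimator is a median-of-means tournament in the style of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020), with entire logs as observations. The screening learner uses sequential tests (Wald, 1945) and repeated random measurements (Arias-Castro, 2012). The online observer uses the unbalanced MOSS algorithm of Lattimore (2015).

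## 3 Learning from Uncoordinated Agents

### 3.1 The Environment

Let $\mathcal X\subset\mathbb R^d$ be compact and span $\mathbb R^d$. Define the norm
$$\|\vartheta\|=\max_{x\in\mathcal X}|\langle x,\vartheta\rangle|.$$
In round $t$, an agent receives an i.i.d. context, which is a nonempty compact set $\mathcal A_t\subseteq\mathcal X$. It chooses $x_t\in\mathcal A_t$ and observes $y_t=\langle x_t,\theta\rangle+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,1)$.

The action set is *fixed* if $\mathcal A_t=\mathcal X$ always. The $K$-armed bandit is the fixed set $\{e_1,\dots,e_K\}$, with $d=K\ge2$. There $N_k$ denotes the number of pulls of arm $k$.

A policy $\pi$ chooses an action from each context. Its mean action is $\phi(\pi)=\mathbb E[\pi(\mathcal A)]$. The optimal value and the loss of $\pi$ are
$$\sigma(\theta)=\mathbb E\max_{x\in\mathcal A}\langle x,\theta\rangle,\qquad \Delta_\theta(\pi)=\sigma(\theta)-\langle\phi(\pi),\theta\rangle .$$
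We write $\pi_\vartheta$ for the greedy policy of $\vartheta$, with any fixed tie-breaking. For a fixed action set, a policy is one action.

### 3.2 Agents and the Observer

An **$\varepsilon$-learner** is a possibly randomized algorithm whose expected regret over $T$ rounds is at most $\varepsilon T$ for every parameter of norm at most $1$.

Each of $M$ agents runs an $\varepsilon$-learner on the same $\theta$, with independent contexts, noise and internal randomness. The algorithms may differ, and may be selected with knowledge of $\theta$. The observer sees the contexts, actions and rewards, but not the algorithms.

**Observer's objective.** The minimax loss $\mathfrak L$ is the infimum of all $\ell$ for which some observer outputs a policy $\hat\pi$ satisfying
$$\mathbb P\big(\Delta_\theta(\hat\pi)\le \ell\big)\ge 3/4$$
for every $\|\theta\|\le\gamma$ and every choice of $M$ $\varepsilon$-learners.

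Throughout, $\varepsilon,\gamma\in(0,1]$, $T\varepsilon^2\ge1$ and $\delta\in(0,1/2)$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Remark.** A learner that finds an action near the top of the allowed range may stop exploring. Some margin $1-\gamma$ is therefore necessary, as Theorem 4 shows.

## 4 Rules for Pooling the Logs

### 4.1 Ranking the Arms

Let $n_0=\lceil(12\varepsilon)^{-2}\rceil$. An arm *qualifies* if at least $M/4$ logs contain at least $n_0$ pulls of it. From each log, retain the first $n_0$ rewards of each arm, or all of them if there are fewer. Rank the qualified arms by decreasing average retained reward, and put the other arms last. The observer outputs the first arm.

### 4.2 The Block Tournament

For linear problems, form $B=\lceil C_0(d+\log(1/\delta))\rceil$ disjoint blocks of $n=\lfloor M/B\rfloor$ logs, where $C_0$ is the constant of Lemma 4. Let
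$$Q_b(\vartheta)=\tfrac12\sum_{(x,y)\text{ in block }b}(y-\langle x,\vartheta\rangle)^2 .$$
Say that $\vartheta'$ *defeats* $\vartheta$ if $Q_b(\vartheta)-Q_b(\vartheta')>3$ in at least half of the blocks. The points of $\mathbb R^d$ that no point defeats form a closed set. Let $\hat\theta$ be a point of minimum norm in this set, or $0$ if it is empty. The observer outputs $\pi_{\hat\theta}$.

This rule does not use $\varepsilon$, $\gamma$ or the context distribution.

## 5 Theoretical Analysis

### 5.1 Main Results

**Theorem 1 ($K$ arms).** If $\|\theta\|\le1-12\varepsilon$ and $M\ge8\log(2/\delta)$, then with probability at least $1-\delta$ the top-ranked arm has loss at most $C\varepsilon\sqrt{\log(K/\delta)/M}$.

**Theorem 2 (linear problems).** Let $\|\theta\|\le\gamma$ and $r=\sqrt{(d+\log(1/\delta))/M}\le c$. With probability at least $1-\delta$, the tournament has loss at most

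- (a) $C\varepsilon r$, if the action set is fixed and $3\gamma+45\varepsilon<1$;
- (b) $C\varepsilon(r+\gamma)$, for any context distribution, if $\gamma\le1/5$.

The same holds for the greedy policy of pooled least squares over $\{\|\vartheta\|\le\gamma\}$, with $d\log(1+MT)$ in place of $d$.

The next theorem shows that the rates of the two rules in Section 4 cannot be improved.

**Theorem 3 (lower bounds).** Let $\gamma\ge\varepsilon$ and $M\ge1$.

- (a) With $K$ arms and $T\varepsilon^2\ge CK$, we have $\mathfrak L\ge c\varepsilon\min\{1,\sqrt{\log K/M}\}$.
- (b) On the Euclidean unit ball, if $T\varepsilon^2\ge Cd^2$ and an $(\varepsilon/2)$-learner exists, then $\mathfrak L\ge c\varepsilon\min\{1,\sqrt{d/M}\}$.
- (c) In every dimension, some problem with two contexts has $\mathfrak L\ge\varepsilon\gamma$.

For a fixed action set, copying a uniformly random logged action gives $\mathfrak L\le4\varepsilon$ by Markov's inequality. This covers small $M$. Thus, in the ranges of Theorem 3, the first two rows of the table hold for all $M$ when, for example, $\gamma=1/4$ and $\varepsilon\le1/200$. The third row holds for $M\ge Cd$ and $\varepsilon\le\gamma\le1/5$.

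These rates quantify the cost of having no protocol. A coordinator with $MT$ samples attains loss $O(\sqrt{K/(MT)})$ with $K$ arms (Even-Dar et al., 2002). Uncoordinated learners with $\varepsilon\asymp\sqrt{K/T}$ lose only a further factor of at most $\sqrt{\log K}$. On the ball, the loss exceeds $\varepsilon/\sqrt M$ by a factor of order $\sqrt{\min\{d,M\}}$. In particular, $d$ logs can be worth no more than one.

**Theorem 4 (the margins are necessary).** Fix $\varepsilon$, $\gamma$ and $M$. For all sufficiently large $T$:

- (a) with two arms and $\gamma\ge1-\varepsilon/8$, we have $\mathfrak L\ge\varepsilon/16$;
- (b) if $\gamma>1/3$, a fixed set of five actions in $\mathbb R^2$ has $\mathfrak L\ge\varepsilon(\gamma-1/3)/8$.

Finally, let the observer play the $K$-armed bandit itself while watching the logs grow. Call an agent *$\beta$-efficient* if its expected regret is at most $\beta\sqrt{Kt}$ for all $t\le T$ and all parameters of norm at most $1$.

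**Theorem 5 (online observer).** There is a universal $\beta_0\ge1$ such that, for $\beta\ge\beta_0$, $T\ge K$ and $M\ge1$, the observer's minimax expected regret over $\|\theta\|\le1/2$ and $M$ $\beta$-efficient agents is
$$\Theta\left(K+\sqrt{\frac{KT\log(2\min\{M,K\})}{M}}\right).$$
The constants depend only on $\beta$.

The main steps follow. All proofs are in the appendices.

### 5.2 Proof Step 1: Low Regret Forces Coverage

For one log, define its information in direction $u$ as $I(u)=\sum_{t\le T}\langle x_t,u\rangle^2$.

**Lemma 1.** With $K$ arms, let $\|\theta\|\le1-12\varepsilon$ and let $k_*$ be an optimal arm. Every $\varepsilon$-learner satisfies $\mathbb P_\theta(N_{k_*}\ge n_0)\ge1/2$.

For a general action set, the optimal action need never be played. The appropriate statement concerns estimation errors.

**Lemma 2.** Let $\|\theta\|\le\gamma$, $\lambda\ge2$ and $\Delta_\theta(\pi_{\theta+u})>132\varepsilon/\lambda$. Assume that either

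- (i) $\lambda\|u\|\le1-\gamma$, or
- (ii) the action set is fixed and $3\gamma+45\varepsilon<1$.

Then every $\varepsilon$-learner satisfies $\mathbb P_\theta(I(u)>\lambda^{-2})\ge1/2$.

The learner is free to confuse $\theta$ with $\theta+u$, so the proof uses its guarantee at the two magnified parameters $\theta\pm\lambda u$. A learner with little information must be nearly optimal for both at once. The convex function $\sigma$ is then within $O(\varepsilon)$ of an affine function along the whole segment between them. This limits the loss caused by $u$ to $O(\varepsilon/\lambda)$.

### 5.3 Proof Step 2: Coverage Adds Up across Agents

**Lemma 3.** In the setting of Lemma 1, let $G$ be the event that $k_*$ qualifies. Let $\Delta^{(s)}$ be the smallest loss among the first $s\le K$ ranked arms. Then $\mathbb P(G^c)\le e^{-M/8}$ and, for all $x>0$,
$$\mathbb P\big(G,\ \Delta^{(s)}>x\big)\le\frac{4K}{s}\exp\left(-\frac{cMx^2}{\varepsilon^2}\right).$$

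In the linear case, the evidence must hold in all directions simultaneously. Counting sign patterns achieves this without any dependence on $T$.

**Lemma 4.** Let $p_1,\dots,p_B$ be independent random polynomials of degree at most two on $\mathbb R^d$. There is a universal $C_0$ such that, if $B\ge C_0(d+\log(1/\delta))$, then with probability at least $1-\delta/2$,
$$\sup_u\left|\frac1B\sum_{b=1}^B\Big(\mathbf 1\{p_b(u)>0\}-\mathbb P(p_b(u)>0)\Big)\right|\le\frac14 .$$

### 5.4 Proof Step 3: A Learner That Reveals Little

**Lemma 5.** There are universal constants $C_1\ge2$ and $0<c_1\le1/4$ with the following properties.

- (a) With $K$ arms and $\varepsilon\ge C_1\sqrt{K/T}$, some $\varepsilon$-learner has $\mathbb E_\theta N_k\le C/\varepsilon^2$ for all $k\ge2$ and all $\|\theta\|\le c_1\varepsilon$.
- (b) On the unit ball, suppose $\varepsilon\ge C_1d/\sqrt T$ and an $(\varepsilon/2)$-learner exists. Then some $\varepsilon$-learner has $\mathbb E_\theta I(\theta)\le C\|\theta\|^2/\varepsilon^2$ for all $\|\theta\|\le c_1\varepsilon$.

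This learner tests whether $\theta$ is small before trying to estimate it. On the ball, the test needs about $d/\varepsilon^2$ samples, while estimation needs about $d^2/\varepsilon^2$. That difference produces the factor $\sqrt d$.

## 6 Discussions and Future Works

**Computation.** We do not know a polynomial-time implementation of the tournament. Least squares is a convex program, but our bound for it has an extra logarithmic factor.

**Other action sets.** The ball is a worst case, and orthogonal arms are much easier. We have not determined the rate for each individual action set.

**Other models.** Our results assume Gaussian noise, a common parameter and independent agents. It would be useful to know how the rates change when agents share randomness or face slightly different parameters.

## 7 Conclusions

A worst-case regret guarantee forces a learner to collect information that is useful beyond its own accuracy. We determined what an observer can extract from $M$ such learners in multi-armed, linear and contextual linear bandits. For fixed action sets with enough margin, the $\sqrt M$ speedup survives without coordination, at a cost of $\sqrt{\log K}$ for arms and $\sqrt d$ for the worst linear problems.

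## Appendix A: Proofs of Lemmas 1 and 2

Let $\mathbb P_\vartheta$ be the law of one agent's random seed and log under $\vartheta$. Put
$$S(v)=\sum_t\langle x_t,v\rangle\big(y_t-\langle x_t,\theta\rangle\big),\qquad L(v)=S(v)-I(v)/2 .$$
Then $e^{L(v)}=d\mathbb P_{\theta+v}/d\mathbb P_\theta$, so
$$\mathbb E_\theta e^{L(v)}=1\quad\text{for every }v\in\mathbb R^d.\tag{1}$$
By independence, (1) also holds when $L$ is summed over several logs.

Let $F$ be an event on which $I(v)\le1$. Since $-L(v)=L(-v)+I(v)$, the Cauchy–Schwarz inequality and (1) give
$$\mathbb P_\theta(F)^2\le\mathbb E_\theta[\mathbf 1_Fe^{L(v)}]\;\mathbb E_\theta[\mathbf 1_Fe^{-L(v)}]\le e\,\mathbb P_{\theta+v}(F).\tag{2}$$

**Proof of Lemma 1.** Take $v=12\varepsilon e_{k_*}$ and $F=\{I(v)\le1\}=\{N_{k_*}\le(12\varepsilon)^{-2}\}$. We have $\|\theta+v\|\le1$, and under $\theta+v$ every other arm has gap at least $12\varepsilon$.

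On $F$, $N_{k_*}\le T/144$, so the sum of the played gaps under $\theta+v$ is at least $143\varepsilon T/12$. Hence $\mathbb P_{\theta+v}(F)\le12/143$. By (2), $\mathbb P_\theta(F)\le\sqrt{12e/143}<1/2$. Outside $F$, $N_{k_*}\ge n_0$. ∎

**Proof of Lemma 2.** The seed and the history before round $t$ determine the policy $\pi_t$ used in that round. Let $z=T^{-1}\sum_t\phi(\pi_t)$ and
$$g(\vartheta)=\sigma(\vartheta)-\langle z,\vartheta\rangle .$$
On every outcome, $g(\vartheta)\ge0$ for all $\vartheta$. The regret guarantee says that $\mathbb E_\vartheta g(\vartheta)\le\varepsilon$ when $\|\vartheta\|\le1$.

Suppose that $\|v\|\le1-\gamma$ and $\mathbb P_\theta(I(v)\le1)>1/2$. For either sign, Markov's inequality and (2) give
$$\mathbb P_\theta\big(I(v)\le1,\ g(\theta\pm v)>44\varepsilon\big)\le\sqrt{e/44}<1/4 .$$
So there is an outcome on which
$$I(v)\le1,\qquad g(\theta+v)\le44\varepsilon,\qquad g(\theta-v)\le44\varepsilon.\tag{3}$$

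Now assume, for a contradiction, that $\mathbb P_\theta(I(u)\le\lambda^{-2})>1/2$.

*Case 1: $\lambda\|u\|\le1-\gamma$.* Fix an outcome satisfying (3) for $v=\lambda u$. Write $z_*=\phi(\pi_\theta)$ and $\hat z=\phi(\pi_{\theta+u})$. Then
$$\langle\hat z-z,\theta+\lambda u\rangle\le44\varepsilon,\qquad\langle\hat z-z,\theta+u\rangle=g(\theta+u)\ge0 .$$
Subtracting gives $\langle\hat z-z,u\rangle\le44\varepsilon/(\lambda-1)$. Similarly,
$$\langle z_*-z,\theta-\lambda u\rangle\le44\varepsilon,\qquad\langle z_*-z,\theta\rangle=g(\theta)\ge0$$
give $\langle z-z_*,u\rangle\le44\varepsilon/\lambda$. Since $\langle\hat z-z_*,\theta+u\rangle\ge0$,
$$\Delta_\theta(\pi_{\theta+u})=\langle z_*-\hat z,\theta\rangle\le\langle\hat z-z_*,u\rangle\le\frac{44\varepsilon}{\lambda-1}+\frac{44\varepsilon}{\lambda}\le\frac{132\varepsilon}{\lambda}.$$
This contradicts the hypothesis.

*Case 2: $\lambda\|u\|>1-\gamma$.* Then (ii) holds. Take $v=(1-\gamma)u/\|u\|$. Since $I(v)\le\lambda^2I(u)$, some outcome satisfies (3). Here $z=T^{-1}\sum_tx_t$, so $|\langle z,v\rangle|\le\sqrt{I(v)/T}\le\varepsilon$.

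By the definition of the norm, some $x\in\mathcal X$ and $w\in\{v,-v\}$ have $\langle x,w\rangle=1-\gamma$. Therefore
$$44\varepsilon\ge g(\theta+w)\ge\langle x,\theta+w\rangle-\langle z,\theta+w\rangle\ge(1-2\gamma)-(\gamma+\varepsilon).$$
This contradicts $3\gamma+45\varepsilon<1$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Lemma 1, independence and Hoeffding's inequality give $\mathbb P(G^c)\le e^{-M/8}$.

Let $U_k$ be the total noise in the retained rewards of arm $k$. Whether a reward is retained is determined before it is drawn, and at most $Mn_0$ are retained. Thus $\mathbb Ee^{aU_k}\le e^{a^2Mn_0/2}$ for all real $a$. Consequently $Z_k=4|U_k|/(Mn_0)$ satisfies
$$\mathbb P(Z_k>x)\le2e^{-Mn_0x^2/32}.$$
The estimate of a qualified arm $k$ has error at most $Z_k$. Let $Z_{(s)}$ be the $s$-th largest of the $Z_k$. Markov's inequality for the number of $Z_k$ above $x$ gives $\mathbb P(Z_{(s)}>x)\le(2K/s)e^{-Mn_0x^2/32}$.

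On $G$, either $k_*$ is among the first $s$ arms, or all of these arms qualify and have estimates at least that of $k_*$. One of them has $Z_k\le Z_{(s)}$. In both cases $\Delta^{(s)}\le Z_{k_*}+Z_{(s)}$. Apply the two tail bounds at $x/2$ and use $n_0\ge(12\varepsilon)^{-2}$. ∎

**Proof of Lemma 4.** For $B\ge d$, any $B$ polynomials of degree at most two in $d$ variables have at most $(16eB/d)^d$ sign patterns. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).

Symmetrization requires only independence. Together with the maximal inequality for finitely many Rademacher sums, it bounds the expected supremum by
$$2\sqrt{\frac{2\big(\log2+d\log(16eB/d)\big)}{B}} .$$
This is at most $1/8$ for large $C_0$. Changing one polynomial changes the supremum by at most $1/B$. By McDiarmid's inequality, the supremum exceeds $1/4$ with probability at most $e^{-B/32}\le\delta/2$. ∎

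## Appendix C: Proof of Lemma 5

**Probes.** We treat both cases together, using probe distributions $\xi_1,\dots,\xi_q$, a number $D$ and a default action.

- With $K$ arms, $q=K$, $\xi_i$ is the point mass at $e_i$, $D=1$, and the default action is $e_1$.
- On the ball, $q=1$, $\xi_1$ is uniform on the sphere, $D=d$, and the default action is $0$.

For every $\theta$,
$$\mathbb E_{\xi_i}\langle x,\theta\rangle^2\le\frac{\|\theta\|^2}{D}\ \text{ for all }i,\qquad \mathbb P_{\xi_i}\left(|\langle x,\theta\rangle|\ge\frac{\|\theta\|}{8\sqrt D}\right)\ge\frac78\ \text{ for some }i.\tag{4}$$
For arms this is immediate. On the sphere, a coordinate has second moment $1/d$, and its density is at most $\sqrt{d/(2\pi)}$ when $d\ge3$. The cases $d=1,2$ follow by direct calculation.

Fix an $(\varepsilon/2)$-learner as a fallback. On the ball, one exists by assumption. For arms, MOSS has regret at most $39\sqrt{KT}+2K$ (Lattimore and Szepesvári, 2020, Theorem 9.1), which suffices for large $C_1$.

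**The learner.** Let $\alpha=\varepsilon/40$, and let $J$ be the least integer with $2^J\alpha\ge1$. For $0\le j\le J$, set
$$W=\frac{2^{14}D}{\alpha^2},\qquad n_j=\lceil2^{-j-1}W\rceil\le2^{-j}W,\qquad\tau_j=\frac{2^j\alpha}{16\sqrt D},\qquad h=\left\lfloor\frac{T}{3W}\right\rfloor .$$
For large $C_1$, the assumptions give $h\ge d\ge\max\{q,D\}$.

The learner runs stages $j=J,J-1,\dots,0$, stopping whenever the horizon is reached. Each stage runs tests $i=1,\dots,q$ in order.

A *batch* of test $i$ draws a fresh $x\sim\xi_i$ and plays it $n_j$ times. The batch passes if its average reward has absolute value at most $\tau_j$, and fails otherwise. The test repeats batches until its passes outnumber its failures.

If a stage accumulates $h$ failures, the learner raises an *alarm* and runs the fallback for all remaining rounds. If all stages finish without an alarm, it plays the default action thereafter.

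A stage has at most $h$ failures and $h+q$ passes. Stage $j$ therefore has at most $3h$ batches and lasts at most $2^{-j}T$ rounds. The noise in a batch average has variance
$$1/n_j\le2^{-j}\tau_j^2/32.\tag{5}$$

**Regret.** Let $\rho=\|\theta\|\le1$. Every action has loss at most $2\rho$. The fallback contributes at most $\varepsilon T/2$ to the expected regret. If $\rho<\alpha$, the other rounds contribute at most $2\alpha T$.

Otherwise, choose $j_*\in\{0,\dots,J\}$ with $2^{j_*}\alpha\le\rho<2^{j_*+1}\alpha$. Consider a stage $j\le j_*$ and the test given by the second part of (4). With probability at least $7/8$, its probe has $|\langle x,\theta\rangle|\ge2\tau_j$. By (5) and Chebyshev's inequality, each of its batches passes with probability at most $1/8+1/32<1/4$.

A simple random walk that steps up with probability at most $1/4$ reaches $+1$ with probability at most $1/3$. So each stage $j\le j_*$, once reached, finishes with probability at most $1/3$. The expected number of rounds outside the fallback is thus at most
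$$\sum_{j\ge j_*}2^{-j}T+\sum_{j<j_*}3^{-(j_*-j)}2^{-j}T+3^{-(j_*+1)}T\le5\cdot2^{-j_*}T .$$
These rounds cost at most $10\rho\,2^{-j_*}T\le20\alpha T=\varepsilon T/2$. The algorithm is therefore an $\varepsilon$-learner.

**Information.** Let $\|\theta\|\le\alpha/128$, which defines $c_1$. By (4), (5) and Markov's inequality for the squared average, a batch in stage $j$ fails with conditional probability at most
$$4^{-j}/64+2^{-j}/32\le f_j:=2^{-j}/16 .$$
Each test thus uses at most $1/(1-2f_j)\le2$ batches in expectation. Over all stages, test $i$ uses at most $2\sum_jn_j\le4W$ rounds in expectation.

An alarm in stage $j$ needs $h$ failures among at most $3h$ batches. Its probability is at most $\binom{3h}{h}f_j^h\le2^{-(j+1)h}$, and these bounds sum to at most $2^{1-h}$. Since $T\le6Wh$ and $D\le h$, the expected number of fallback rounds is at most
$$12Wh2^{-h}\le Ch^22^{-h}/\varepsilon^2\le C/\varepsilon^2 .$$

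An arm $k\ge2$ is played only by test $k$ and by the fallback. This proves (a).

On the ball, the decision to start a batch precedes the draw of its probe. Each started batch therefore adds at most $n_j\|\theta\|^2/d$ to $I(\theta)$ in expectation, and the tests add at most $4W\|\theta\|^2/d$ in total. A fallback round adds at most $\|\theta\|^2$, and the default action adds nothing. This proves (b). ∎

## Appendix D: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Apply Lemma 3 with $s=1$. We have $\mathbb P(G^c)\le\delta/2$, and the tail bound is at most $\delta/2$ for $x=C\varepsilon\sqrt{\log(K/\delta)/M}$. ∎

**Proof of Theorem 2.** For small $c$, we have $n\ge640$. In case (a), let $\lambda=\sqrt{n/160}$. In case (b), let
$$\lambda=\min\left\{\sqrt{n/160},\ \frac{1-\gamma}{2\gamma}\right\}.$$
In both cases $\lambda\ge2$. Call $u$ *bad* if $\Delta_\theta(\pi_{\theta+u})>132\varepsilon/\lambda$ and, in case (b), also $\|u\|\le2\gamma$. Lemma 2 applies to every bad $u$.

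Let $I_b$ and $L_b$ be the sums of $I$ and $L$ over block $b$. Then $L_b(u)=Q_b(\theta)-Q_b(\theta+u)$. By (1) and Markov's inequality,
$$\mathbb P(L_b(u)>3)\le e^{-3}<1/8\quad\text{for every }u.\tag{6}$$

Fix a bad $u$. By Lemma 2 and Hoeffding's inequality, $I_b(u)\ge n/(4\lambda^2)\ge40$ except with probability $e^{-n/8}$. If $I_b(u)\ge40$ and $L_b(u)\ge-3$, then
$$L_b(u/2)=L_b(u)/2+I_b(u)/8\ge7/2 .$$
Using (1) at $u/2$ gives
$$\mathbb P(L_b(u)\ge-3)\le e^{-n/8}+e^{-7/2}<1/8\quad\text{for every bad }u.\tag{7}$$

Apply Lemma 4 to the polynomials $L_b-3$, and again to $-L_b-3$. With probability at least $1-\delta$, (6) and (7) then give both of the following:

- For every $u$, fewer than half of the blocks have $L_b(u)>3$. So $\theta$ is undefeated.
- For every bad $u$, more than half of the blocks have $L_b(u)<-3$. So $\theta$ defeats $\theta+u$.

By the first statement, $\hat\theta$ is undefeated and $\|\hat\theta\|\le\|\theta\|$, so $\|\hat\theta-\theta\|\le2\gamma$. By the second, $\hat\theta-\theta$ is not bad. The loss is therefore at most $132\varepsilon/\lambda$, which proves (a) and (b).

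*Least squares.* Let $S$ and $I$ now be summed over all logs, and write $I(u)=u^\top Vu$. The Kiefer–Wolfowitz theorem gives a distribution on $\mathcal X$ whose second-moment matrix $V_0$ satisfies $x^\top V_0^{-1}x\le d$ on $\mathcal X$. Also $u^\top V_0u\le\|u\|^2$.

Apply the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1) to the concatenated logs. With probability at least $1-\delta/2$, for all $u$,
$$S(u)^2\le\left(\log\frac{\det(V_0+V)}{\det V_0}+2\log\frac2\delta\right)u^\top(V_0+V)u\le\Gamma\big(\|u\|^2+I(u)\big),$$
where $\Gamma=d\log(1+MT)+2\log(2/\delta)$. The least-squares error $u$ has $\|u\|\le2\gamma\le2$ and $I(u)\le2S(u)$. Hence $I(u)\le4\Gamma+4$.

Redefine $\lambda$ with $\sqrt{M/(16\Gamma+16)}$ in place of $\sqrt{n/160}$. It is again at least $2$ for small $c$. Apply Lemma 4 to the $M$ polynomials $I_m(\cdot)-\lambda^{-2}$, where $I_m$ is the information of log $m$. By Lemma 2, with probability at least $1-\delta/2$, every bad $u$ has $I_m(u)>\lambda^{-2}$ in at least $M/4$ logs. Then $I(u)>M/(4\lambda^2)\ge4\Gamma+4$. So the least-squares error is not bad. ∎

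## Appendix E: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We use a form of Fano's inequality. Let $E_1,\dots,E_N$ be disjoint events with $N\ge2$, and suppose $P_i(E_i)\ge3/4$ for all $i$. For any law $P_0$, some $i$ has $P_0(E_i)\le1/N$. By data processing,
$$\mathrm{KL}(P_i\|P_0)\ge\mathrm{kl}(3/4,1/N)\ge(\log N)/6,\tag{8}$$
where $\mathrm{kl}$ is the binary relative entropy.

For (a), take the directions $e_2,\dots,e_K$ if $K\ge3$, and $\pm e_2$ if $K=2$. Their number $N$ satisfies $\log N\ge\frac12\log K$.

For (b), take a maximal set of unit vectors with pairwise inner products at most $1/2$. A cap $\{x:\langle x,v\rangle>1/2\}$ has spherical measure at most $e^{-d/8}$. These caps cover the sphere, so $N\ge e^{d/8}$, and in particular $N\ge2$.

In both cases, consider the parameters $\theta=\rho v$ for these directions $v$, with
$$\rho=c\varepsilon\min\{1,\sqrt{\log N/M}\}\le c_1\varepsilon\le\gamma .$$
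No action has loss at most $\rho/8$ under two of them. For arms, the optimal arms are distinct and the gaps are $\rho$. On the ball, such an action would satisfy $\langle x,v+v'\rangle\ge7/4$, whereas $\|v+v'\|\le\sqrt3$.

Let all agents run the learner of Lemma 5. The relative entropy of the pooled logs under $\theta$, with respect to their law under $0$, is
$$\tfrac M2\,\mathbb E_\theta I(\theta)\le CM\rho^2/\varepsilon^2 .$$
For small $c$, this is below $(\log N)/6$. By (8), $\mathfrak L\ge\rho/8$.

For (c), let $\mathcal X$ be the ball. The context is $\{0,e_1,-e_1\}$ with probability $\varepsilon$, and $\{0\}$ otherwise. Always playing $0$ is an $\varepsilon$-learner, and its log has the same law under $\pm\gamma e_1$. No policy has loss below $\varepsilon\gamma$ under both parameters. ∎

**Proof of Theorem 4.** In each case we give an action $x_0$, numbers $a_0<a$ and $\ell$, and parameters $\theta^\pm$ of norm at most $\gamma$, such that:

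1. If $\|\vartheta\|\le1$ and $\langle x_0,\vartheta\rangle\ge a_0$, then $x_0$ has loss at most $\varepsilon/4$ under $\vartheta$.
2. We have $\langle x_0,\theta^\pm\rangle=a$, and no action has loss below $\ell$ under both $\theta^+$ and $\theta^-$.

For (a), take $x_0=e_1$, $a_0=1-\varepsilon/4$, $a=1-3\varepsilon/16$, $\theta^\pm=(a,a\pm\varepsilon/16)$ and $\ell=\varepsilon/16$.

For (b), take
$$\mathcal X=\{(1,0),\ (1,\pm\varepsilon/4),\ (-1,\pm1)\},$$
so that $\|\vartheta\|=|\vartheta_1|+|\vartheta_2|$. With $w=(\gamma-1/3)/2$, set $x_0=(1,0)$, $a_0=1/3$, $a=1/3+w$, $\theta^\pm=(a,\pm w)$ and $\ell=\varepsilon w/4$. If $\vartheta_1\ge1/3$ and $\|\vartheta\|\le1$, the actions $(-1,\pm1)$ earn at most $1-2\vartheta_1\le\vartheta_1$. Both properties follow.

Let each agent play $x_0$ for $t_0=\lfloor\varepsilon T/8\rfloor$ rounds. If the average reward is at least $(a_0+a)/2$, it keeps playing $x_0$. Otherwise it runs MOSS, which is an $(\varepsilon/4)$-learner for large $T$. With $p=e^{-t_0(a-a_0)^2/8}$, its regret is at most
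$$2t_0+\varepsilon T/4+\max\{\varepsilon T/4,\ 2pT\}\le\varepsilon T$$
for large $T$.

Under either $\theta^\pm$, all agents play only $x_0$ with probability at least $1-Mp$, and the two laws agree on this event. Their total variation distance tends to zero as $T\to\infty$. By property 2, $\mathfrak L\ge\ell$ for large $T$. ∎

## Appendix F: Proof of Theorem 5

Write $\kappa=\min\{M,K\}$.

**Upper bound.** We use the following result of Lattimore (2015), for horizon $t$, unit sub-Gaussian noise and gaps at most $1$. If budgets $b_i\in(0,t]$ satisfy
$$b_i\ge\min\Big\{t,\ \sum_{j\ne i}t/b_j\Big\}\quad\text{for all }i,$$
then unbalanced MOSS has expected regret at most $Cb_i$ relative to each arm $i$.

The observer plays arbitrarily for $t_0=\lceil576\beta^2K\rceil$ rounds. It then uses epochs $(t,2t]$ for $t=t_0,2t_0,4t_0,\dots$. At time $t$, the agents are $\varepsilon_t$-learners for horizon $t$, with $\varepsilon_t=\beta\sqrt{K/t}\le1/24$. So Lemma 3 applies.

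Let $F$ be the first $s=\lceil K/M\rceil$ ranked arms. Since $K/s\le\kappa$, integrating the tail in Lemma 3 gives
$$\mathbb E[\mathbf 1_G\Delta^{(s)}]\le C\varepsilon_t\sqrt{\log(2\kappa)/M}.$$

Put $b=\sqrt{2Kt/M}$. If $Mb\le t$, run unbalanced MOSS with budget $b$ on $F$ and $Mb$ elsewhere. These budgets are admissible, since
$$\frac{(s-1)t}{b}+\frac{Kt}{Mb}\le b\qquad\text{and}\qquad\frac{Kt}{b}\le Mb .$$
If $Mb>t$, run it on $F$ alone with budgets $\min\{b,t\}$, or play the only arm if $s=1$. In this case the regret relative to any arm is at most $t<Mb$.

In both cases, the conditional expected regret is at most $Cb$ relative to the best arm of $F$, and at most $CMb$ relative to $k_*$. Using the first bound on $G$ and the second on $G^c$, the epoch costs at most
$$Ct\varepsilon_t\sqrt{\log(2\kappa)/M}+Cb+CMbe^{-M/8}\le C\beta\sqrt{Kt\log(2\kappa)/M}.$$
Summing over the epochs and adding $t_0$ proves the upper bound.

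**Agents for the lower bound.** Each agent restarts in epochs of lengths $2^i$, $i\ge0$. Put $\varepsilon^{(i)}=C_1\sqrt{K/2^i}$. If $\varepsilon^{(i)}>1$, it plays arm 1 throughout the epoch. Otherwise it runs the $\varepsilon^{(i)}$-learner of Lemma 5(a).

Its regret by round $t$ is at most $\sum_{2^i\le t}2C_1\sqrt{K2^i}\le7C_1\sqrt{Kt}$, so we take $\beta_0=7C_1$. It plays only arm 1 in the first $K$ rounds. Summing Lemma 5(a) over the epochs gives a universal $C_2$ with
$$\mathbb E_\theta N_k\le C_2T/K\qquad\text{for }k\ge2\text{ and }\|\theta\|\le c_1\sqrt{K/T}.\tag{9}$$

**The terms $K$ and $\sqrt{KT/M}$.** Fix a horizon $T'\le T$ and let $\theta=\rho e_1$. The observer pulls some arm $k\ge2$ at most $T'/(K-1)$ times in expectation. Let $\theta'=\theta+2\rho e_k$.

Apply the Bretagnolle–Huber inequality to the event that the observer pulls arm 1 at most $T'/2$ times. The regrets under $\theta$ and $\theta'$ sum to at least
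$$\tfrac14T'\rho\,\exp(-2\rho^2\bar N),$$
where $\bar N$ is the expected number of pulls of $k$ by all players up to $T'$, under $\theta$.

With $T'=K$ and $\rho=1/4$, we have $\bar N\le2$, and the bound is at least $cK$. With $T'=T$ and $\rho=c_1\sqrt{K/(MT)}$, (9) gives $\rho^2\bar N\le C$, and the bound is at least $c\sqrt{KT/M}$. This proves the theorem when $\kappa\le e^{16}$.

**The logarithmic factor.** Let $\kappa>e^{16}$. Set
$$c_2=\min\left\{c_1^2,\frac1{4C_2}\right\},\qquad\rho^2=\frac{c_2K\log\kappa}{MT},\qquad m=\min\{\lceil\rho^{-2}\rceil,\lceil T/2\rceil\}.$$
Let $E_k$ be the event that the observer pulls arm $k$ at least $m$ times. At most $T/m$ of these events occur together. Under parameter $0$, some $k\ge2$ therefore has
$$\mathbb P_0(E_k)\le\frac{\max\{T\rho^2,2\}}{K-1}\le\frac{4\log\kappa}{\kappa}\le\kappa^{-1/2}.$$

Let $P$ be the law under $\rho e_k$, modified so that the observer's rewards from arm $k$ have mean zero after its $m$-th pull of that arm. The modification does not change the probability of $E_k$. Since $\rho\le c_1\sqrt{K/T}$, (9) gives
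$$\mathrm{KL}(P\|\mathbb P_0)\le\frac{\rho^2}{2}\left(\frac{C_2MT}{K}+m\right)\le\frac{\log\kappa}{8}+1 .$$
By data processing,
$$P(E_k)\le\frac{\mathrm{KL}(P\|\mathbb P_0)+\log2}{\frac12\log\kappa}\le\frac12 .$$
Outside $E_k$, the observer pulls arm $k$ fewer than $T/2$ times. Its regret under $\rho e_k$ is therefore at least $\rho T/4\ge c\sqrt{KT\log(2\kappa)/M}$. Together with the bound $cK$, this completes the proof. ∎
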